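# Neighborhood Size versus Solution Quality in Robust Network Design with Several Traffic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-commodity robust network design, integer edge capacities of minimum cost must accommodate each of several traffic scenarios. Álvarez-Miranda et al. (LNCS 7422, 261–272 (2012)) improve a solution by searching all solutions that add at most $T$ units of capacity to it, and they study the effect of $T$ experimentally. We determine this effect in the worst case. On $n$ nodes, and for $Cn^2\le T\le 2^{n/25}$ with an absolute constant $C$, the largest ratio between a local and a global optimum is $1+\Theta(1/\log(T/n^2))$. The upper bound holds for all costs, demands and numbers of scenarios. The lower bound uses three scenarios and non-uniform costs. With three scenarios, excluding all non-optimal local optima thus requires $T$ to be exponential in $n$. With two scenarios, a polynomial $T$ suffices.

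**Keywords:** robust network design, large neighborhood search, locality gap, lower bounds

## 1 Introduction

A network is usually dimensioned before its traffic is known. Robust network design deals with this by asking for capacities that serve a whole set of scenarios, see [8] for a survey. Since the resulting integer programs are hard, they are often solved only in a neighborhood of a known solution. The size of that neighborhood then has to be chosen.

We study this choice for the following problem. The input consists of a simple connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, costs $c\in\mathbb R^E_{\ge0}$, and *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$, each summing to zero. A vector $u\in\mathbb Z^E_{\ge 0}$ is *feasible* if, for every $q$, some flow with node balances $b^q$ respects the undirected capacities $u$. The Robust Network Design (RND) problem is to minimize $c(u):=\sum_e c_eu_e$ over the feasible vectors.

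Exact algorithms for RND are given in [6, 7]. Álvarez-Miranda et al. [1] propose a heuristic in two phases. The *forward phase* builds a solution $u$ from minimum-cost flows. The *backward phase* deletes the unused edges and finds the best solution that adds at most $T$ units of capacity to $u$. Any amount of capacity may be removed. The approach is developed further in [2], and [1] suggests iterating the search within branch and cut. We are not aware of any worst-case analysis of this neighborhood.

The neighborhood is related to local branching [9]. The closest worst-case results that we know concern the Steiner forest problem, which is RND with one unit source-sink pair per scenario. Groß et al. [11] obtain a constant locality gap for certain swap and connecting moves under a modified objective. They also show a gap of $\Omega(\log n)$ for the same moves under the true cost. In that special case, $T=n-1$ already reaches an optimum, whereas general RND solutions may contain arbitrarily many units. Test sets for integer programs (see, e.g., [17]) certify exact optimality, but their elements can be exponentially large.

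Our main result is that, for an absolute constant $C$ and $Cn^2\le T\le 2^{n/25}$, the worst ratio between a local optimum and an optimum on the same graph is
$$1+\Theta\!\left(\frac{1}{\log (T/n^2)}\right).$$
Section 2 proves the upper bound for any number of scenarios. Section 3 gives matching instances with three scenarios and non-uniform costs. The rate resembles the $k$-Steiner ratio of Borchers and Du [5], but it has a different cause: capacity changes can be forced to double from one cost scale to the next. Section 4 shows that $T=mn$ is exact for two scenarios. It also shows that deleting the edges unused by the forward phase can lose a factor arbitrarily close to $K$, whatever $T$ is. All results concern solution quality, and we make no claim about the running time of the search.

## 2 Quality of Local Optima

This section shows that a local optimum is nearly optimal once $T$ is large compared to $n^2$. We split the difference to an optimum into one move per cost scale, and then shrink each move until it fits into the neighborhood.

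### 2.1 The Locality Gap

For $x\in\mathbb R^E$ and $E'\subseteq E$, write $x(E')=\sum_{e\in E'}x_e$. Absolute values and roundings of vectors are taken entrywise. Flows are signed with respect to a fixed orientation, so that the capacity constraints read $|f|\le u$. By [1, Theorem 1], a vector $u\in\mathbb Z^E_{\ge0}$ is feasible if and only if
$$u(\delta(S))\ \ge\ \max_q\Big|\sum_{v\in S}b^q_v\Big|\qquad\text{for all }S\subseteq V. \tag{1}$$

**Definition 1.** *A feasible vector $u$ is* $T$-optimal *if no feasible $u'$ with $\sum_e\max\{u'_e-u_e,0\}\le T$ is cheaper. The* locality gap *$\rho(n,T)$ is the infimum of all $\rho$ such that, on every instance with at most $n$ nodes, every $T$-optimal solution costs at most $\rho$ times the optimum.*

**Theorem 1.** *There is an absolute constant $C\ge 2$ such that $\rho(n,T)\le 1+O(1/\log(T/n^2))$ for all $T\ge Cn^2$.*

In the proof, $n$ is used only as an upper bound on $|V|$. Fix a $T$-optimal solution $u$ and an optimum $u^*$, and put $w:=u+u^*$. Every edge $e$ with $w_e>0$ is a shortest path between its endnodes. Otherwise, moving one unit from $e$ to a cheaper path would preserve (1) and improve $u$ or $u^*$ by adding fewer than $n$ units.

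### 2.2 Clustering of the Nodes

We use the moat growing of Goemans and Williamson [10]. As in prize-collecting clustering [3], the nodes of a cluster pool their budgets. Here this means that a moat grows at a speed equal to the number of nodes inside it.

**Lemma 1.** *For every $Q>1$ there are a spanning tree $F$, positive numbers $t_j=t_0Q^j$ and partitions $\mathcal P_j$ of $V$, for $j\in\mathbb Z$, with the following properties.*

1. *$\mathcal P_j$ refines $\mathcal P_{j+1}$, and $\mathcal P_j=\{V\}$ for large $j$.*
2. *Each $S\in\mathcal P_j$ induces a subtree of $F$ in which every path costs at most $2t_j|S|$.*
3. *The numbers $L_j:=t_j\sum_{S\in\mathcal P_j}|S|\,w(\delta(S))$ satisfy $\sum_jL_j\le c(w)/\ln Q$.*

*Proof.* At time $0$, start with the partition into singletons, with $F=\emptyset$, and with $y_S=0$ for all $S\subseteq V$. Every current part $S$ raises $y_S$ at rate $|S|$. When an edge $e$ between two parts satisfies $\sum_{S:e\in\delta(S)}y_S=c_e$, add it to $F$ and merge the two parts. Simultaneous events are handled one at a time. Let $\mathcal P(t)$ be the partition at time $t$. It eventually equals $\{V\}$, and $\sum_{S:e\in\delta(S)}y_S\le c_e$ holds for all edges at all times.

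Let $S\in\mathcal P(t)$. At time $t$ we have $\sum_{S'\subseteq S}y_{S'}=t|S|$. Every set $S'$ that has been a part induces a subtree of $F$, so a path in $F$ contains at most two edges of $\delta(S')$. An edge $e\in F$ inside $S$ costs exactly the sum of the $y_{S'}$ with $S'\subseteq S$ and $e\in\delta(S')$. Hence a path of $F$ inside $S$ costs at most $2t|S|$.

Put $\Lambda(t):=\sum_{S\in\mathcal P(t)}|S|\,w(\delta(S))$. Then
$$\int_0^1\sum_{j\in\mathbb Z}Q^{j+\theta}\Lambda(Q^{j+\theta})\,d\theta=\frac1{\ln Q}\int_0^\infty\Lambda(t)\,dt=\frac1{\ln Q}\sum_{S\ne V}y_S\,w(\delta(S))\le\frac{c(w)}{\ln Q}.$$
Choose $\theta$ for which the first integrand is at most $c(w)/\ln Q$, and set $t_j:=Q^{j+\theta}$ and $\mathcal P_j:=\mathcal P(t_j)$. □

### 2.3 Decomposition into Moves

Let $E_j$ consist of the edges whose endnodes are separated by $\mathcal P_j$ but not by $\mathcal P_{j+1}$. Choose a root in every $S\in\mathcal P_j$. For each such $S$ and each $e\in\delta(S)$, place $w_e$ units on the path of $F$ from the endnode of $e$ in $S$ to the root. Let $P_j\in\mathbb Z^E_{\ge0}$ be the sum of all these capacities. The *move at scale $j$* is
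$$z_j:=(u^*-u)|_{E_j}+P_j+P_{j+1}.$$

**Lemma 2.** *The vector $u+z_j$ is feasible for every $j$.*

*Proof.* Let $f$ and $f^*$ route one scenario within $u$ and $u^*$, respectively. Then $g:=f^*-f$ is a circulation with $|g|\le w$.

Define $g_j$ to agree with $g$ on the edges between different parts of $\mathcal P_j$. Inside a part $S$, forward the signed amount that enters through each $e\in\delta(S)$ along $F$ to the root. These amounts sum to zero, so $g_j$ is a circulation. Inside the parts it satisfies $|g_j|\le P_j$.

The flow $f+g_j-g_{j+1}$ has the same balances as $f$. Between parts of $\mathcal P_{j+1}$ it equals $f$. On $E_j$ it equals $f^*-g_{j+1}$, whose absolute value is at most $u^*+P_{j+1}$. Inside the parts of $\mathcal P_j$ its absolute value is at most $u+P_j+P_{j+1}$. In each case it respects $u+z_j$. □

We collect some estimates, assuming $\ln Q\ge 1$. By Lemma 1, $c(P_j)\le2L_j$. Both $\|P_j\|_1$ and $w(E_j)$ are at most $L_j/t_j$. If an edge with $w_e>0$ lies in no $E_j$, then its endnodes are at distance zero, and so $c_e=0$. Therefore
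$$\sum_jc(z_j)\le c(u^*)-c(u)+\frac{4c(w)}{\ln Q},\qquad \sum_jc(|z_j|)\le5c(w),\qquad\sum_jt_j\|z_j\|_1\le3c(w). \tag{2}$$
An edge in the support of $z_j$ lies inside a part of $\mathcal P_{j+1}$, and it belongs to $F$ or is a shortest path. Its cost is thus at most
$$\gamma_j:=2nQt_j. \tag{3}$$

### 2.4 Scaling of the Moves

The moves $z_j$ may be far too large for the neighborhood. We scale them down and restore integrality with the next lemma, whose proof is in the Appendix.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\zeta\in\mathbb R^E$ be supported on edges of cost at most $\gamma$, where $\gamma>0$. Then some integer vector $\tilde z\ge\lfloor\zeta\rfloor$ satisfies $\tilde z(\delta(S))\ge\zeta(\delta(S))$ for all $S\subseteq V$, as well as*
$$\|\tilde z\|_1\le C_1(\|\zeta\|_1+n^2),\qquad c(\tilde z)\le c(\zeta)+C_1\Big(\sqrt{n\gamma\,c(|\zeta|)}+n\gamma\Big).$$

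**Lemma 4.** *Let $u$ be $T$-optimal with $T\ge2C_1n^2$. Let $u+z$ be feasible, where $z$ is supported on edges of cost at most $\gamma$, and put $\beta:=n\gamma\|z\|_1/T$. Then, with $C_2:=2C_1^2$,*
$$c(z)\ge-C_2\Big(\sqrt{\beta\,c(|z|)}+\beta\Big).$$

*Proof.* If $\|z\|_1\le T$ or $\gamma=0$, then $c(z)\ge0$. Otherwise let $\lambda:=T/(2C_1\|z\|_1)<1$, and round $\zeta=\lambda z$ to $\tilde z$ by Lemma 3. By convexity, $u+\lambda z$ is nonnegative and satisfies (1). The same then holds for the integer vector $u+\tilde z$. As $\|\tilde z\|_1\le T$, local optimality gives
$$0\le c(\tilde z)\le\lambda c(z)+C_1\Big(\sqrt{n\gamma\lambda\,c(|z|)}+n\gamma\Big).$$
Divide by $\lambda$ and use $n\gamma/\lambda=2C_1\beta$. □

*Proof (of Theorem 1).* Take $Q:=\sqrt{T/n^2}$ and apply Lemma 4 to every $z_j$ with the bound (3). Then $\beta_j=2t_j\|z_j\|_1/Q$, and (2) gives $\sum_j\beta_j\le6c(w)/Q$. Summing over $j$ and using (2) and the Cauchy–Schwarz inequality, we obtain
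$$c(u)-c(u^*)\le\alpha\,\big(c(u)+c(u^*)\big),\qquad\alpha:=\frac4{\ln Q}+C_2\Big(\sqrt{\frac{30}{Q}}+\frac6Q\Big).$$
We have $\alpha=O(1/\log Q)$, and $\alpha\le1/2$ if $C$ is large enough. Hence $c(u)\le(1+4\alpha)\,c(u^*)$. □

## 3 Class of Instances with Large Locality Gap

We now show that both the logarithm and the term $n^2$ in Theorem 1 are necessary. We have not optimized the constants.

**Theorem 2.** *For all integers $N\ge2$ and $H\ge1$ there is an instance with three scenarios and $8N+12H+4$ nodes that has a feasible solution $u$ with the following properties.*

1. *The vector $u$ is positive on every edge.*
2. *Its cost is at least $1+\frac1{144(18H+16)}$ times the optimum.*
3. *Every cheaper feasible solution adds more than $N^22^H/3$ units to $u$.*

The construction has three parts. An expander forces every improving move to shift about $N$ units. A chain of $H$ gadgets doubles this amount $H$ times. The result must then be added on each edge of a path of length $N$. Encoding linear equations by coupled flows goes back to Itai [12], and enforcing equality by an expander is due to Papadimitriou and Yannakakis [18].

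**Wires.** We associate the *colors* $0,1,2,3$ with the vectors
$$s_0=(1,1,1),\quad s_1=(1,-1,-1),\quad s_2=(-1,1,-1),\quad s_3=(-1,-1,1).$$
They sum to zero, and their coordinates correspond to the three scenarios.

Let $U$ and $U'$ be disjoint sets of size $N$. By [16, Theorem 1.1], there are three perfect matchings between them whose union, as a multigraph, has second largest adjacency eigenvalue at most $2\sqrt2$. In this multigraph, every set $S$ of at most $N$ nodes is therefore left by at least $\frac{3-2\sqrt2}{2}|S|\ge|S|/12$ edges.

We define a directed multigraph whose nodes are called *junctions* and whose arcs are called *wires*. The junctions are the elements of $U\cup U'$, a *ground* $o$, the nodes $A_0,\dots,A_H$, and the nodes $B_i,B_i'$ for $0\le i<H$. Each wire $a$ has a color $k(a)$, an amount $\mu_a$ and a price $p_a$, as given in Table 1.

| Wires | Colors | Amount | Price |
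|---|---|---|---|
| $k$-th matching, from $U$ to $U'$ | $k\in\{1,2,3\}$ | $1$ | $1$ |
| $v\to o$ for $v\in U$ | 0 | $1$ | $1$ |
| $A_0\to v$ for $v\in U'$ (the *taps*) | 0 | $1$ | $1$ |
| $A_i\to o$ | 1 | $N2^i$ | $2^{-i}$ |
| $A_i\to B_i$ | 2 | $N2^i$ | $2^{-i}$ |
| $A_i\to B'_i$ | 3 | $N2^i$ | $2^{-i}$ |
| $A_{i+1}\to B_i$ and $A_{i+1}\to B_i'$ | 0 | $N2^i$ | $2^{-i}$ |
| $o\to B_i$ (two wires) | 1, 3 | $N2^i$ | $2^{-i}$ |
| $o\to B'_i$ (two wires) | 1, 2 | $N2^i$ | $2^{-i}$ |
| $A_H\to o$ (three wires) | 1, 2, 3 | $N2^H$ | $2^{-H}$ |

*Table 1: The wires. The index $i$ ranges over $0,\dots,H-1$.*

At every junction other than $o$, the wires either all enter or all leave, and the four colors have equal total amounts. The vectors $\mu_as_{k(a)}$ therefore satisfy flow conservation at these junctions, and consequently also at $o$. Note that $\sum_ap_a\mu_a=N(9H+8)$.

**The instance.** Replace each wire $a$ by an undirected path of two edges through a new *middle node*. The *front edge* is at the tail of $a$ and the *back edge* is at its head. Both cost $p_a$, with two exceptions:

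- The front edge of each tap costs $1-\eta$, where $\eta:=1/144$.
- For one wire $\ell$ from $A_H$ to $o$, the front edge is subdivided into $N$ edges of cost $p_\ell/N$ each.

The resulting graph is simple and connected. It has $2N+3H+2$ junctions, $5N+9H+3$ middle nodes and $N-1$ subdivision nodes.

Let $f$ be the $\mathbb Z^3$-valued flow that sends $\mu_as_{k(a)}$ from *each* end of every wire $a$ to its middle node. The three scenarios are the balances of the three coordinates of $f$. Let $u$ equal $\mu_a$ on all edges of wire $a$. Then $u$ is feasible and positive.

*Proof (of Theorem 2).* Add the circulation $(\mu_as_{k(a)})_a$ to $f$. The resulting flow needs capacity $2\mu_a$ on the front edges and none on the back edges. This solution costs $c(u)-\eta N$, which is at most $2N(9H+8)$. The second property follows.

Now let $u+z$ be feasible with $c(z)<0$, and let $f+g$ route the three scenarios within $u+z$. As $g$ is a circulation, it carries a single vector $g_a\in\mathbb R^3$ along each wire $a$, from tail to head. Let $x_a$ be the value of $z$ on the front edge of $a$. For $a=\ell$, take the minimum over the $N$ front edges. Define $r_a$ so that $z$ equals $r_a-x_a$ on the back edge.

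Write $s=s_{k(a)}$. The capacity constraints on the wire give $\|\mu_as+g_a\|_\infty\le\mu_a+x_a$ and $\|\mu_as-g_a\|_\infty\le\mu_a+r_a-x_a$. Thus $x_a-r_a\le s^qg_a^q\le x_a$ for $q=1,2,3$, and so
$$r_a\ge0,\qquad\|g_a-x_as_{k(a)}\|_\infty\le r_a. \tag{4}$$

For a junction $v\ne o$, let $X_k(v)$ be the sum of $x_a$ over its wires of color $k$, and let $r(v)$ be the sum of $r_a$ over all its wires. The vectors $g_a$ of these wires sum to zero. By (4), we get $\|\sum_kX_k(v)s_k\|_\infty\le r(v)$. For $k\neq k'$, the inner product of this sum with $s_k-s_{k'}$ is $4(X_k(v)-X_{k'}(v))$, and $\|s_k-s_{k'}\|_1=4$. Hence
$$|X_k(v)-X_{k'}(v)|\le r(v)\qquad\text{for all colors }k,k'. \tag{5}$$

Put $Y_i:=X_0(A_i)$ and $Z:=\sum_ap_ar_a$. Since $Y_0$ is the sum of $x_a$ over the taps, we have $c(z)\ge Z-\eta Y_0$. Therefore
$$0\le Z<\eta Y_0. \tag{6}$$

We first show that $Y_0>2N/3$. For $v\in U\cup U'$, the number $\xi_v:=X_0(v)$ is an integer. By (5), each matching wire $(v,v')$ satisfies $|\xi_v-\xi_{v'}|\le r(v)+r(v')$. All wires at these junctions have price one, so
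$$\sum_{(v,v')}|\xi_v-\xi_{v'}|\le3\sum_{v\in U\cup U'}r(v)\le6Z.$$
Let $\nu$ be an integer median of the $\xi_v$. The sets $\{v:\xi_v>\theta\}$ for $\theta>\nu$ and $\{v:\xi_v<\theta\}$ for $\theta<\nu$ have at most $N$ elements. Applying the expansion bound to them and integrating over $\theta$ yields, with (6),
$$\sum_{v\in U\cup U'}|\xi_v-\nu|\le72Z<Y_0/2.$$
Since $Y_0=\sum_{v\in U'}\xi_v$, it follows that $Y_0/2<N\nu<3Y_0/2$. The left inequality and integrality give $\nu\ge1$. The right inequality then gives $Y_0>2N/3$.

Next, we follow the chain. We have $Y_{i+1}=X_0(B_i)+X_0(B_i')$, $X_2(B_i)=X_2(A_i)$ and $X_3(B'_i)=X_3(A_i)$. By (5),
$$Y_{i+1}\ge2Y_i-2r(A_i)-r(B_i)-r(B_i'),\qquad x_\ell\ge Y_H-r(A_H).$$
Divide the $i$-th of the former inequalities by $2^{i+1}$, divide the latter by $2^H$, and add them all. Every wire at $A_i$, $B_i$ or $B_i'$ has price at least $2^{-i}$, and every wire has two ends. We obtain
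$$2^{-H}x_\ell\ \ge\ Y_0-2Z\ >\ Y_0/2\ >\ N/3.$$
Thus $z$ adds more than $N2^H/3$ units on each of the $N$ front edges of $\ell$. □

Combining the two theorems gives the main result.

**Theorem 3.** *For $Cn^2\le T\le2^{n/25}$ we have $\rho(n,T)=1+\Theta(1/\log(T/n^2))$. The same holds if only instances with three scenarios are admitted.*

*Proof.* The upper bound is Theorem 1. The range for $T$ is empty unless $n\ge200$. Take $N=\lfloor n/16\rfloor\ge n/18$ and $H=\lceil\log_2(T/n^2)\rceil+10\le n/25$. Then $8N+12H+4\le n$ and $N^22^H/3\ge T$. The solution of Theorem 2 is therefore $T$-optimal and gives the lower bound. □

## 4 Consequences for the Heuristic Algorithm

We now relate these bounds to the two phases of [1].

### 4.1 Forward Phase

Given a parameter $R$, the forward phase runs rounds $l=R,R-1,\dots,1$. In round $l$ it considers the scenarios in turn and buys the cheapest additional capacity that routes $\lfloor b^q/l\rfloor$. Simply adding up $K$ independent minimum-cost flows loses at most a factor $K$. Once the unused edges are deleted, no value of $T$ gives a better guarantee.

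**Theorem 4.** *For all $K,R\ge1$ and $0<\varepsilon<1$ there is an instance with $K$ scenarios and $2^K+1$ nodes on which every feasible solution that uses only edges bought by the forward phase costs at least $(1-\varepsilon)K$ times the optimum.*

*Proof.* Take the hypercube on $\{-1,1\}^K$ with edge costs $2(1-\varepsilon)$. Join an extra node $o$ to all its nodes by edges of cost one. Set $b^q_v=R!\,v_q$ and $b^q_o=0$, and let $S_q=\{v:v_q=1\}$. Capacity $R!$ on the edges at $o$ is feasible and costs $R!\,2^K$. Without these edges, inequality (1) for $S_q$ requires $R!\,2^{K-1}$ units in direction $q$, for a total cost of at least $(1-\varepsilon)K\,R!\,2^K$.

We claim that the step which raises the multiplier of scenario $q$ from $\lambda'$ to $\lambda=R!/l$ buys exactly $\Delta:=(\lambda-\lambda')2^{K-1}$ units, all in direction $q$. Here $\lambda'=0$ in the first round. By induction, each of the cuts defined by $S_q$ and $S_q\cup\{o\}$ lacks $\Delta$ units before this step. If the step buys $d$ units in direction $q$ and $d_o$ units at $o$, then $2d+d_o\ge2\Delta$. These units cost at least $2(1-\varepsilon)\Delta+\varepsilon d_o$. On the other hand, adding $\lambda-\lambda'$ to every edge of direction $q$ suffices and costs $2(1-\varepsilon)\Delta$. The claim follows, so no edge at $o$ is ever bought. □

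### 4.2 Backward Phase

Suppose that the backward phase is repeated on a fixed graph until it finds no improvement. For $T\ge Cn^2$, Theorem 1 applies to each connected component and compares the result with the optimum on that graph. For the reduced graph, this optimum is the value for $T=\infty$, called $\mathrm{BP}_\infty$ in [1].

The solution in Theorem 2 uses every edge, so it is a local optimum with or without the edge deletion. It is an incumbent from which the search cannot escape. We do not claim that the forward phase produces it.

Two features of Theorem 2 are unavoidable. The first is that the costs are widely spread.

**Corollary 1.** *If all costs lie in $[1,W]$ and $T\ge C'\max\{n^2,nW\}$ for a suitable absolute constant $C'$, then every $T$-optimal solution is within a factor $1+O(\sqrt{nW/T})$ of the optimum.*

*Proof.* Apply Lemma 4 with $z=u^*-u$ and $\gamma=W$, and use $\|z\|_1\le c(|z|)\le c(u)+c(u^*)$. □

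The second is the use of three scenarios. The next proof combines the sum-and-difference substitution for two-commodity flows [19] with the usual argument for sign-compatible augmentations [17].

**Theorem 5.** *If $K\le2$ and $T\ge mn$, then every $T$-optimal solution is optimal.*

*Proof.* We may assume $K=2$. Via $g=f^1+f^2$ and $h=f^1-f^2$, pairs of integer flows for $b^1,b^2$ correspond to pairs of integer flows for $b^1+b^2,\ b^1-b^2$ with $g\equiv h\pmod 2$. The required capacity is $\max\{|f^1|,|f^2|\}=(|g|+|h|)/2$. Denote its cost by $\Phi(g,h)$.

Let $(g,h)$ belong to a $T$-optimal solution $u$. Then $\Phi(g,h)=c(u)$, since unused capacity could be removed. Suppose that some pair has $\Phi(g^*,h^*)<\Phi(g,h)$. Decompose each of the circulations $g^*-g$ and $h^*-h$ into unit cycle flows that agree with it in sign. All these cycles together sum to zero modulo 2. Partition them into minimal nonempty groups with this property. The binary cycle space has dimension less than $m$, so each group has at most $m$ members.

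Adding the cycles of one group to $g$ and $h$, according to their origin, gives a valid pair and raises the capacities by at most $mn$ in total. For a convex function $\varphi$ and numbers $d_i$ of equal sign,
$$\sum_i\big(\varphi(x+d_i)-\varphi(x)\big)\le\varphi\Big(x+\sum_id_i\Big)-\varphi(x).$$
Hence the changes of $\Phi$ caused by the single groups sum to at most $\Phi(g^*,h^*)-\Phi(g,h)<0$. One group therefore improves $u$, a contradiction. □

## 5 Conclusions and Future Research

We have determined the worst-case relative error of the neighborhood of [1], up to constant factors, for $Cn^2\le T\le2^{n/25}$. Equivalently, for sufficiently small $\varepsilon\ge1/n$, the least $T$ that guarantees ratio $1+\varepsilon$ is $n^22^{\Theta(1/\varepsilon)}$. This is the case for three scenarios as well as for arbitrarily many. For $T\le n^2$ and large $n$, Theorem 2 keeps the locality gap bounded away from one, but we do not know how it grows as $T$ decreases from $n^2$ to $n$. It is also open whether the rate in Corollary 1 is optimal for unit costs.

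## Appendix

Spectral rounding was applied to network design by Lau and Zhou [15]. We need a version for signed vectors, with an error that depends on the size of the move rather than on the size of the solution. We derive it from three published results.

**(A)** [13] If finitely many vectors $a_e$ span a space of dimension $d$, then there is a probability vector $\pi$ such that $\Pi=\sum_e\pi_ea_ea_e^\top$ is invertible on that space and $a_e^\top\Pi^{-1}a_e\le d$ for all $e$.

**(B)** [14, Theorem 1.4] Let $\xi_e$ be independent real random variables with finite support, let $v_e$ be vectors, and put $\sigma^2=\|\sum_e\mathrm{Var}(\xi_e)(v_ev_e^\top)^2\|$. Then there are values $z'_e$ in the supports of the $\xi_e$ with $\|\sum_e(z'_e-\mathbb E\xi_e)v_ev_e^\top\|\le4\sigma$. Both norms are operator norms.

**(C)** [4, main theorem with $d=4$] For every $x\in\mathbb R^E_{\ge0}$ there is $\tilde x\ge0$, supported on at most $4n$ edges of the support of $x$, such that $x(\delta(S))\le\tilde x(\delta(S))\le9x(\delta(S))$ for all $S$.

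*Proof (of Lemma 3).* We first round a nonzero vector $\zeta'$ whose support $E'$ consists of edges of cost at most $\gamma'$, where $\gamma'>0$. Put $M:=\max\{n,\|\zeta'\|_1\}$. For $e=\{i,j\}\in E'$, let
$$a_e:=\big(\chi_i-\chi_j,\ \sqrt{c_e/\gamma'}\big)\in\mathbb R^V\times\mathbb R,$$
where $\chi$ denotes incidence vectors. These vectors span a space of dimension at most $n$, on which we take all inverses.

With $\pi$ from (A), put
$$x:=|\zeta'|+M\pi,\qquad \Gamma:=\sum_ex_ea_ea_e^\top,\qquad v_e:=\Gamma^{-1/2}a_e.$$
Then $\|x\|_1\le2M$ and $\sum_e|\zeta'_e|v_ev_e^\top\preceq I$. Since $\Gamma\succeq M\Pi$, we also have $\|v_e\|_2^2\le n/M$.

Let $\xi_e\in\{\lfloor\zeta'_e\rfloor,\lceil\zeta'_e\rceil\}$ be independent with mean $\zeta'_e$. Then $\mathrm{Var}(\xi_e)\le|\zeta'_e|$, so $\sigma^2\le n/M$. With $\kappa:=4\sqrt{n/M}$, result (B) gives a rounding $z'$ of $\zeta'$ such that
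$$\Big|\sum_e(z'_e-\zeta'_e)(a_e^\top\phi)^2\Big|\le\kappa\sum_ex_e(a_e^\top\phi)^2\qquad\text{for all }\phi\in\mathbb R^V\times\mathbb R.$$
The choices $\phi=(\chi_S,0)$ and $\phi=(0,1)$ yield
$$z'(\delta(S))\ge\zeta'(\delta(S))-\kappa\,x(\delta(S)),\qquad c(z')\le c(\zeta')+8\gamma'\sqrt{nM}.$$

Take $\tilde x$ from (C). Summing over the singleton cuts shows that $\|\tilde x\|_1\le9\|x\|_1\le18M$. Hence $z'':=\lceil\kappa\tilde x\rceil$ satisfies $\|z''\|_1\le72\sqrt{nM}+4n\le76\sqrt{nM}$. The integer vector $z'+z''$ is supported on $E'$, is at least $\lfloor\zeta'\rfloor$, and dominates $\zeta'$ on every cut. Moreover,
$$c(z'+z'')\le c(\zeta')+84\gamma'\sqrt{nM},\qquad\|z'+z''\|_1\le77\|\zeta'\|_1+|E'|+76n. \tag{7}$$

Now consider $\zeta$. For $0\le k<\lceil\log_2n\rceil$, put $\gamma^{(k)}:=2^{-k}\gamma$, and let $\zeta^{(k)}$ be the restriction of $\zeta$ to the edges with cost in $(\gamma^{(k)}/2,\gamma^{(k)}]$. Round each nonzero $\zeta^{(k)}$ as above. Since $\gamma^{(k)}\|\zeta^{(k)}\|_1\le2c(|\zeta|)$, the cost of class $k$ rises by at most
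$$84\Big(n\gamma^{(k)}+\sqrt{2n\gamma^{(k)}c(|\zeta|)}\Big).$$
These bounds decrease geometrically in $k$, so their sum is $O(n\gamma+\sqrt{n\gamma\,c(|\zeta|)})$.

The remaining edges in the support of $\zeta$ cost at most $\gamma/n$. Round them up, at an extra cost of at most $m\gamma/n\le n\gamma$. Let $\tilde z$ be the sum of all rounded parts. It is at least $\lfloor\zeta\rfloor$, dominates $\zeta$ on every cut, and satisfies the claimed cost bound. Finally, (7) gives
$$\|\tilde z\|_1\le77\|\zeta\|_1+m+76n\lceil\log_2n\rceil=O(\|\zeta\|_1+n^2).\qquad\square$$
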